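# Trading Time for Space in Regular Counting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known domain-consistent propagators for *atmost* and *atleast* regular counting constraints run in linear time, but store one vector of counter values per variable. We ask how much of this memory is necessary. We fix the counter automaton and consider a propagator that reads the domains of $n$ variables, appends its removals to a write-only list, and has $S$ bits of working memory. For two-state automata over any alphabet, we prove a dichotomy with an explicit criterion: either linear time and $O(\log n)$ bits suffice, or the optimal time is $\Theta(n\log n/\log S)$ for all $\log^3 n\le S\le n$. The lower bound is unconditional, allows randomisation, and applies to automata of any size that contain a pattern we call a seesaw. The linear-time result extends to automata of any size in which the start state has bounded influence on the count, such as those counting the occurrences of a word. For *exact* regular counting, we give a two-state automaton of the easy kind for which domain consistency in near-linear time requires near-linear space.

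## 1 Introduction

Many rules in rostering and sequencing limit how often something may happen along a sequence of $n$ variables. Beldiceanu, Flener, Pearson, and Van Hentenryck [3] express such rules by counter-DFAs (cDFAs), which are finite automata whose transitions increment a counter. They enforce domain consistency on the resulting *atmost* and *atleast* constraints by a forward and a backward scan. One advantage of their propagator over that of CostRegular [5] is space: it stores one vector of counter values per variable instead of the unrolled automaton. For a fixed automaton this is still $\Theta(n)$ words, although a constant number of words suffices to test feasibility.

This paper asks whether that table is necessary: *can the unsupported values be listed in linear time with no more memory than the feasibility test uses?* The standard way of shrinking such a table is checkpointing [6], which recomputes discarded vectors and takes $O(n\log n/\log S)$ time with $S\ge\log^3 n$ bits. But checkpointing treats the vectors as black boxes. With two states, a vector is just a pair of integers, and one might expect to do better.

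Our main contribution is to show that the answer depends on the automaton, and to determine it for every automaton with two states. Throughout, the automaton is fixed, the domains are read-only during a call, and the removals are write-only. If the automaton contains a *seesaw*, then no algorithm, even a randomised one, beats checkpointing by more than a constant factor when $\log^3 n\le S\le n$. Linear time is then possible with $n^{\varepsilon}$ bits for every $\varepsilon>0$, and impossible with $n^{o(1)}$ bits. This happens already with two states, three symbols, and unit increments. In contrast, linear time and $O(\log n)$ bits suffice for every two-state automaton without a seesaw, and for every automaton of *bounded influence*, including all four automata drawn in [3]. We also separate the *exact* constraint from the *atmost* constraint on a fixed automaton, without any complexity assumption.

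Section 2 defines the constraints and the model of computation. Section 3 presents the propagators, the lower bounds, and the dichotomy. Section 4 summarises the results and relates them to earlier work.

## 2 Background

### 2.1 Counter Automata

A *cDFA* $\mathcal A$ has a finite set $Q$ of states, all accepting, a finite alphabet $\Sigma$, and a start state $q_0$. Reading symbol $\ell$ in state $q$ leads to a state $q\cdot\ell$ and adds an integer $c(q,\ell)\in[0,W]$ to a counter, which starts at $0$. Both notations extend to words. The automaton is fixed, so hidden constants may depend on it.

**Example 1.** A machine is off (state $0$, the start state) or on (state $1$), and we count the periods during which it is on: a transition adds $1$ to the counter if it enters state $1$, and $0$ otherwise. Consider four commands, with the following successor states.

| state | keep | off | on | flip |
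|---|---|---|---|---|
| 0 | 0 | 0 | 1 | 1 |
| 1 | 1 | 0 | 1 | 0 |

The cDFA $\mathcal{TIMER}$ has the alphabet {keep, off, on}, and $\mathcal{TOGGLE}$ has the alphabet {keep, off, flip}. They will fall on opposite sides of the dichotomy. □

### 2.2 Regular Counting Constraints

Let $X=[x_1,\dots,x_n]$. The constraints cAutomatonAtMost$(N,X,\mathcal A)$, cAutomatonAtLeast$(N,X,\mathcal A)$, and cAutomaton$(N,X,\mathcal A)$ require $c(q_0,X)$ to be at most, at least, and exactly $N$, respectively. A value is *supported* if it occurs in a solution. Enforcing *domain consistency* means reporting failure if there is no solution, and otherwise removing precisely the unsupported values.

Let $F_i(q)$ be the least count of an instantiation of $x_1,\dots,x_i$ that leads from $q_0$ to $q$, or $\infty$ if there is none. Let $G_i(q)$ be the least increase caused by an instantiation of $x_{i+1},\dots,x_n$ read from $q$. The vectors $F_i$ are computed from left to right. The vectors $G_i$ are computed from right to left, by $G_n=0$ and

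$$G_{i-1}(q)=\min_{\ell\in\mathrm{dom}(x_i)}\bigl(c(q,\ell)+G_i(q\cdot\ell)\bigr).\tag{1}$$

Put $U=\max(\mathrm{dom}(N))$. By [3, Theorems 1 and 2], the *atmost* constraint is feasible iff $G_0(q_0)\le U$, a value of $N$ is supported iff it is at least $G_0(q_0)$, and $\ell\in\mathrm{dom}(x_i)$ is supported iff

$$\min_{q\in Q}\bigl(F_{i-1}(q)+c(q,\ell)+G_i(q\cdot\ell)\bigr)\le U.\tag{2}$$

One scan thus settles feasibility and the domain of $N$. The difficulty with (2) is that it combines vectors computed in opposite directions.

### 2.3 Time and Space of a Propagator

We study a single call of a propagator. It may read any domain at any time. It appends removals to a list, in any order, and cannot read that list. This mirrors the implementation in the appendix of [3], where a call returns a list of actions and does not change the domains itself. Only working memory counts as space. Upper bounds are deterministic and use a random-access machine with words of $O(\log n)$ bits.

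Lower bounds hold for *branching programs* [4]. A program with $S$ bits has at most $2^S$ configurations. Each configuration reads a domain and branches on the result, removes a value and moves on, or halts. Only reads count as time, and nothing is assumed about what the configurations encode.

A *randomised* propagator is a distribution over such programs that is correct with probability at least $2/3$ on every instance. This covers randomised machines with $S\ge\log n$ bits and at most $n^2$ steps: fixing their coins and adding a clock multiplies $S$ by a constant.

We use Hoeffding's inequality [8] in the following form. The sum of $t$ draws from a population in $[-1,1]$, with or without replacement, differs from its mean by at least $y$ with probability at most $2e^{-y^2/(2t)}$.

## 3 The Trade-Off

### 3.1 Domain Consistency Filtering in Little Space

We first record what checkpointing [6] achieves.

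**Theorem 1.** *For every cDFA and $\log^3 n\le S\le n$, domain consistency on cAutomatonAtMost can be enforced with $O(S)$ bits in $O(n\log n/\log S)$ time.*

*Proof.* Let $b=\lfloor S/\log^2 n\rfloor$. To filter an interval, given $F$ at its left end and $G$ at its right end, split it as evenly as possible into $b$ parts, or into single variables if it is shorter than $b$. One backward scan stores $G$ at the right end of each part. Filter the parts recursively from left to right, carrying $F$ along, and apply (2) to single variables. There are $O(\log n/\log b)$ levels of recursion. Each takes $O(n)$ time in total and $O(b\log n)$ bits, and $\log b=\Omega(\log S)$. □

Sometimes the vectors $G_i$ can be generated from left to right at no asymptotic cost. The *profile* of $G_i$ is obtained by subtracting $G_i(q_0)$ from all its entries. The next lemma adapts the technique of Hopcroft and Ullman [9] for retracing the run of a finite automaton.

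**Lemma 1.** *Let $0=i_0<i_1<\dots<i_s=n$ be positions, called cuts, that can be recognised in constant time. Suppose that the profiles of $G_{i_1},\dots,G_{i_s}$ lie in a fixed finite set $\Pi$. Then these vectors can be generated in this order in $O(n)$ time with $O(\log n)$ bits.*

*Proof.* Call the variables between cuts $i_{j-1}$ and $i_j$ *segment* $j$. Recurrence (1) commutes with adding a constant, so a backward scan of segment $j$ maps a profile at $i_j$ to a profile at $i_{j-1}$.

Compute $G_0$. Consider a forest whose level $0$ consists of the profile of $G_0$, and whose levels $1,\dots,s$ are copies of $\Pi$. The parent of a node at level $j$ is its image under the scan of segment $j$, provided that this image is a node. The true profiles form the path from level $0$ to the zero profile at level $s$.

Suppose that the true node at level $j-1$ is known. Visit levels $j,j+1,\dots$ in turn. For each node of the current level, record the child of the known node from which it descends, if any. Stop when only one child has a descendant at the current level; this is the true child. If level $s$ is reached first, take the ancestor of the zero profile. This needs $O(1)$ words, and a visit to a level takes time linear in the length of its segment.

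This search visits a level $l>j$ only if a false child has a descendant, possibly itself, at level $l-1$. Charge the visit to that descendant. A node off the true path has at most one nearest ancestor on the true path, so it is charged at most once over all searches. Hence each level is visited at most $|\Pi|+1$ times.

Finally, scanning segment $j$ from the true profile yields $G_{i_{j-1}}$ up to an additive constant. Comparing with the known vector $G_{i_{j-1}}$ gives that constant, and thus $G_{i_j}$. □

A cDFA has *bounded influence* if $|c(q,w)-c(q',w)|$ is bounded over all states $q,q'$ and all words $w$.

**Theorem 2.** *For every cDFA of bounded influence, domain consistency on cAutomatonAtMost can be enforced in $O(n)$ time with $O(\log n)$ bits.*

*Proof.* A bound on $|c(q,w)-c(q',w)|$ also bounds $|G_i(q)-G_i(q')|$. So Lemma 1 applies with a cut at every position. Compute the $F_i$ alongside the $G_i$, and apply (2). □

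**Example 2.** All four automata drawn in [3] have bounded influence. The automaton $\mathcal{AMONG}$ has one state. In $\mathcal{AAB}$, and in the usual automaton counting any fixed word $w$, two runs coincide after $|w|-1$ symbols. In $\mathcal B$, the only symbol that increments the counter also merges the two states.

In $\mathcal{RST}$, only the symbol r increments the counter. It enters state $r$, $rr$, or $rrtr$, and adds $1$, $0$, or $2$, respectively. Each word in $\{\mathrm s,\mathrm t\}^*\mathrm r$ either merges these three states, or fixes the first and exchanges the other two. So, until they merge, runs collect $1,1,1,\dots$ or alternate between $0$ and $2$. □

### 3.2 The Lower Bound

Consider two distinct states, named $0$ and $1$. A word *holds* them if it leads each of them back to itself. The *drift* of a word $w$ is $c(1,w)-c(0,w)$. The two states form a *seesaw* if they are reachable and satisfy the following conditions:

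- **(a)** Some holding word has positive drift, and some holding word has negative drift.
- **(b)** For each $t\in\{0,1\}$, replacing one symbol of some holding word $z_t$ gives a word $z'_t$ that leads both states to $t$.

**Theorem 3.** *Let $\mathcal A$ have a seesaw, and let $S\ge\log n$. Every randomised propagator with $S$ bits that enforces domain consistency on cAutomatonAtMost$(N,X,\mathcal A)$ makes $\Omega(n\log n/\log S)$ reads in the worst case.*

The idea is to lay a tree over the sequence. Each node may hide, anywhere within its range, a "lamp" that supports all the values in that range. Before removing a value, the propagator must rule out a lamp at each of its ancestors. It cannot remember the outcome for all the children of a node, so it must read the sequence again at every level.

**Blocks and parameters.** By taking powers in (a), we obtain holding words $y_1,y_2$ of equal length, with drifts $d_1>0$ and $-d_2<0$. The two *blocks*

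$$w^+=y_1^{\,d_2+1}y_2^{\,d_1-1}\qquad\text{and}\qquad w^-=y_1^{\,d_2-1}y_2^{\,d_1+1}$$

are holding words of a common length $h$, with drifts $\gamma$ and $-\gamma$, where $\gamma=d_1+d_2$. Their *signs* are $+1$ and $-1$. Take $S$ to be an integer and put

$$r=240S^2,\qquad b=4r,\qquad k=\left\lfloor\frac{\log n}{20\log b}\right\rfloor,\qquad m=b^k.$$

If $k=0$, it suffices to prove a bound of $\Omega(n)$. The two blocks cause different increases from at least one of the two states. Lead the automaton to that state and continue with $\Theta(n)$ blocks. For a suitable $U$, feasibility then decides which block is in the majority, and this takes $\Omega(n)$ reads even with bounded error.

So assume that $k\ge1$ and that $n$ is large. Then $S\le m\le n^{1/20}$, $k\le S$, and $k=\Omega(\log n/\log S)$. Let $D$ bound the increase caused by any of $z_0,z'_0,z_1,z'_1$ from either state. Put

$$p=\frac1{20k},\qquad K=2(2m+1)D+2,\qquad \lambda=2\left\lfloor\frac{n}{10mh}\right\rfloor\ge n^{0.9}.$$

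**Lamps.** Take a complete $b$-ary tree of depth $k$ whose leaves, called *teeth*, are $1,\dots,m$. Identify a node $u$ with its interval of teeth, of size $|u|$. Independently, each non-root node receives a *lamp* with probability $p$, and the lamp is placed on a uniformly random tooth of that node. A tooth is *lit* if it belongs to a node that has a lamp, and *dark* otherwise.

Let $[\alpha_j,\beta_j]$ be the largest node whose lamp is placed on tooth $j$. If there is none, put $\alpha_j=j+1$ and $\beta_j=j-1$. Define the valley and peak heights

$$V_j=\beta_j+1,\qquad P_j=\alpha_j-1+2m,\qquad P_{m+1}=3m+1.$$

For $j\le m$, we have $j\le V_j\le m+1$ and $2m\le P_j\le j+2m$.

**The instance.** A *ramp* from height $e$ to height $e'$ is a sequence of $\lambda$ blocks, given by singleton domains, whose signs sum to $K(e'-e)$. Given the lamps, each ramp is drawn independently and uniformly among such sequences. All the sums that we use are even and $O(m^2)=O(n^{0.1})$ in absolute value, so these ramps exist.

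*Gate $t$* is the sequence of domains whose only instantiations are $z_t$ and $z'_t$. Tooth $j$ is represented by the following five parts:

1. a ramp from $j$ to $V_j$;
2. gate $1$;
3. a ramp from $V_j$ to $P_j$;
4. gate $0$;
5. a ramp from $P_j$ to $j+1$.

The *test value* of the tooth is the value that selects $z'_1$ in its gate $1$.

The instance consists of a fixed word leading to state $0$, the $m$ teeth, a ramp from $m+1$ to $P_{m+1}$, the word $z'_0$, and fixed padding up to length $n$. This fits, as the ramps occupy at most $4n/5$ variables.

Let $C$ be the total increase caused by the initial word, the padding, and all the blocks, with every block read from state $0$. The signs of all the blocks sum to $3mK$, so $C$ does not depend on the random choices. Set $\mathrm{dom}(N)=[0,U]$, where $U=C+2m\gamma K-1$.

**Lemma 2.** *The instance is feasible, and the test value of a tooth is supported iff the tooth is lit.*

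*Proof.* Between blocks and gates, a run is in state $0$ or $1$. It passes to state $1$ at gate $1$ of some tooth $i$. It returns at gate $0$ of some tooth $i'\ge i$, or at the final word $z'_0$, in which case we put $i'=m+1$. Call this an *excursion* of *rise* $P_{i'}-V_i$. Every rise is non-negative.

If the rises of a run sum to $E$, then its count is $C+\gamma KE$ plus the contribution of $2m+1$ gate words. That contribution is non-negative and less than $K$. So the count is at most $U$ iff $E<2m$. In particular, a run without excursions gives a solution.

A run that uses the test value of tooth $j$ has an excursion with $i\le j\le i'$. Conversely, each such excursion is the only excursion of some run that uses this value. So the value is supported iff

$$\min_{i'\ge j}P_{i'}-\max_{i\le j}V_i<2m.\tag{3}$$

Suppose that $j$ is lit by a lamp placed on tooth $i$. If $i\le j$, then $V_i\ge j+1$ and $P_j\le j+2m$. If $i\ge j$, then $P_i\le j-1+2m$ and $V_j\ge j$. In both cases (3) holds.

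Suppose that $j$ is dark. Then $\beta_i<j$ for all $i\le j$, and $\alpha_{i'}>j$ for all $j\le i'\le m$. So the maximum in (3) is at most $j$ and the minimum is at least $j+2m$, and (3) fails. □

Now fix a deterministic program with $S$ bits, and start it in an arbitrary configuration. The run *commits* to a node $u$ when it first removes the test value of a tooth of $u$. The commitment is *hasty* if the run has so far made fewer than $\lambda|u|/4$ reads in the teeth of $u$. It is *sound* if $u$ has no lamp.

**Lemma 3.** *With probability $1-o(1)$, there is no pair of an inner node $v$ and a starting configuration for which the run makes at least $r$ hasty commitments to children of $v$, all of them sound.*

*Proof.* Fix $v$ and the configuration. Condition on the lamps of all nodes other than the children of $v$, and on all ramps outside $v$. The children of $v$, each with its lamp and its ramps, are then independent. We let a read anywhere in a block reveal the sign of that block.

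Call the run *balanced* as long as, in every ramp within $v$, the sum of the revealed signs stays at most $\lambda^{2/3}$ in absolute value. Given all the lamps, the signs revealed in a ramp are draws without replacement, in whatever adaptive order they are read. The mean of any partial sum is $O(n^{0.1})$, hence at most $\lambda^{2/3}/2$, in absolute value. Apply Hoeffding's inequality to each of the at most $n$ pairs of a ramp and a number of draws. The run ever becomes unbalanced with probability at most $2ne^{-\lambda^{1/3}/8}$.

We next show that half of a ramp says little about its sum. If the sum is $\sigma$, then $t\le\lambda/2$ specified blocks have specified signs, with sum $y$, with probability

$$L(\sigma)=\binom{\lambda-t}{(\lambda-t+\sigma-y)/2}\Big/\binom{\lambda}{(\lambda+\sigma)/2}.$$

For $|y|\le\lambda^{2/3}$ and even $\sigma$ with $|\sigma|=O(n^{0.1})$, we have

$$\frac{L(\sigma+2)}{L(\sigma)}=\frac{\lambda-t-\sigma+y}{\lambda-t+\sigma-y+2}\cdot\frac{\lambda+\sigma+2}{\lambda-\sigma}=1+O(n^{-0.3}).$$

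Hence $L(\sigma')/L(\sigma)=1+O(n^{-0.2})$ for any two sums $\sigma,\sigma'$ that a ramp can have.

Consider an observer who sees all the reads and who is told, after each commitment to a child of $v$, whether that child has a lamp. The observer's knowledge is always a conjunction of events that each concern one child. So the children remain independent given this knowledge.

Suppose that a balanced run commits hastily to a child $u$. At this moment, the observer knows about $u$ only the revealed signs. At least half of the teeth of $u$ have received at most $\lambda/2$ reads. Placing the lamp of $u$ on such a tooth affects only the three ramps of that tooth. By the estimate above, the revealed signs are then at least half as likely as they are when $u$ has no lamp. By Bayes' rule, the commitment is sound with conditional probability at most

$$\frac{1-p}{1-p+p/4}\le1-\frac p4.$$

So the probability that the first $r$ hasty commitments all occur while the run is balanced, and are all sound, is at most $e^{-pr/4}\le e^{-3S}$. Summing over nodes and configurations bounds the probability of failure by

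$$m\,2^S\bigl(e^{-3S}+2ne^{-\lambda^{1/3}/8}\bigr).$$

This is $o(1)$, because $\log n\le S\le m\le n^{1/20}$ and $\lambda^{1/3}\ge n^{0.3}$. □

*Proof of Theorem 3.* By averaging, some deterministic program in the support of the propagator is correct on the random instance with probability at least $2/3$. Each tooth is lit with probability at most $kp=1/20$, so at least half of the teeth are dark with probability at least $9/10$. Hence there is an instance on which the program is correct, at least half of the teeth are dark, and the conclusion of Lemma 3 holds. Consider the complete run on this instance.

Call a node $u$ *active* if it contains a dark tooth, and let $\tau_u$ be the time of the first removal of a test value in $u$. By Lemma 2, this time exists precisely for the active nodes, and active nodes have no lamp.

Let $v$ be an active inner node, and apply Lemma 3 to the configuration at time $\tau_v$. The run from there commits to each active child $u$ at time $\tau_u$, and all its commitments to children of $v$ are sound. So, with fewer than $r$ exceptions, each active child $u$ receives at least $\lambda|u|/4$ reads between times $\tau_v$ and $\tau_u$. Assign these reads to $u$.

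At each depth $d\in[1,k]$, at least $b^d/2$ nodes are active, and at most $rb^{d-1}=b^d/4$ of them are exceptions. Each has $m/b^d$ teeth. So at least $\lambda m/16$ reads are assigned at depth $d$.

No read is assigned twice. Disjoint nodes receive reads of different variables. If $u'$ is a proper descendant of $u$, with parent $v'$, then the reads assigned to $u$ precede $\tau_u$, while those assigned to $u'$ follow $\tau_{v'}\ge\tau_u$. The run therefore makes at least $k\lambda m/16=\Omega(kn)$ reads. □

### 3.3 Automata with Two States

Let $Q=\{0,1\}$. Every symbol is a *keep*, which fixes both states, a *swap*, which exchanges them, or a *reset*, which leads both to the same state. We now show that, with two states, the seesaw is the only obstacle.

**Theorem 4.** *Let $\mathcal A$ have two states, and consider the following conditions:*

- **(i)** *There are a swap and a reset, and either some keep has non-zero drift or two swaps have different drifts.*
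- **(ii)** *There are resets to both states, a keep of positive drift, and a keep of negative drift.*

*If (i) or (ii) holds, then the optimal time for enforcing domain consistency on cAutomatonAtMost with $O(S)$ bits is $\Theta(n\log n/\log S)$ for all $\log^3 n\le S\le n$. Otherwise, $O(n)$ time and $O(\log n)$ bits suffice.*

*Proof.* For the first claim, by Theorems 1 and 3, it suffices to find a seesaw. Under either condition both states are reachable. Under (ii), the keeps give (a), and replacing a keep by a reset gives (b).

Under (i), let $f$ be a swap. For a keep $a$, the holding words $a$ and $faf$ have opposite drifts. For a swap $f'$, so do $ff'$ and $f'f$, and the drift of $ff'$ is that of $f$ minus that of $f'$. This gives (a). Replacing the first or the second symbol of $ff$ by a reset gives (b).

Now assume that neither condition holds. We distinguish three cases.

*Case 1: there are a swap and a reset.* All keeps have drift $0$, and all swaps have the same drift. Compare the runs from $0$ and $1$ on any word. Before the first reset, the swaps contribute to the difference of the counts with alternating signs. The first reset contributes at most $W$ in absolute value and merges the runs. So the influence is bounded by $2W$, and Theorem 2 applies.

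In the other two cases, we choose cuts such that $|G_i(1)-G_i(0)|\le W$ at each cut $i>0$. By Lemma 1, it then suffices to filter a segment in linear time with $O(1)$ words, given $F$ at its left end and $G$ at its right end. One backward scan lets us apply (2) to its first variable. We are left with the *tail* of the segment, and we know both vectors at the left end of the tail.

*Case 2: there is no reset.* Cut before each variable whose domain contains both a keep and a swap. There, either state can move to either state, so $|G_i(1)-G_i(0)|\le W$. In a tail, all the symbols of a domain permute the states in the same way. Hence (1) can be solved for $G_i$, and one forward scan applies (2).

*Case 3: there is no swap.* As (ii) fails, we can name the states so that either there is no reset to $0$, or all keeps have non-negative drift. Cut before each variable whose domain contains a reset to $0$.

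If there is such a cut $i$, then all keeps have non-negative drift. So $c(0,w)\le c(1,w)+W$ for every word $w$, and hence $G_i(0)\le G_i(1)+W$. Also, every successor of $0$ under $\mathrm{dom}(x_{i+1})$ is a successor of $1$, and hence $G_i(1)\le G_i(0)+W$.

In a tail, state $1$ cannot be left. So $G_{i-1}(1)-G_i(1)$ depends only on $\mathrm{dom}(x_i)$, and a forward scan can evaluate all the terms of (2) with $q\cdot\ell=1$.

In the only other possible term, $q=0$ and $\ell$ is a keep. Let $\mu_i$ be the least value of $c(0,\ell)$ over the keeps in $\mathrm{dom}(x_i)$, or $\infty$ if there is none. Then $F_i(0)=F_{i-1}(0)+\mu_i$. Writing $H_i=F_i(0)+G_i(0)$, the term equals

$$H_i+\bigl(c(0,\ell)-\mu_i\bigr),\qquad\text{where } c(0,\ell)-\mu_i\in[0,W].$$

Since $G_{i-1}(0)\le\mu_i+G_i(0)$, the sequence $H_i$ is non-decreasing along the tail. It is therefore enough to know, for each $e\in[0,W]$, the last position with $H_i\le U-e$, if there is one.

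Two preliminary scans find these $W+1$ positions. A forward scan finds the last finite $F_i(0)$, if any. A backward scan then computes $G_i$ by (1) and recovers the earlier values $F_i(0)$ by subtraction. □

**Example 3.** The automaton $\mathcal{TOGGLE}$ satisfies (i), since its symbol keep has drift $1$. So it has no linear-time domain-consistent *atmost* propagator with $n^{o(1)}$ bits. The automaton $\mathcal{TIMER}$ satisfies neither condition, so it has one with $O(\log n)$ bits, even though its influence is unbounded. □

### 3.4 The Exact Regular Counting Constraint

The NP-hardness proof for exact counting in [3] needs the automaton to be part of the input. Bounding the memory exposes a gap on a fixed automaton. With $O(\log n)$ bits, the *atmost* constraint for $\mathcal{TIMER}$ takes linear time, whereas the exact constraint takes nearly quadratic time or more.

**Theorem 5.** *Let $\log n\le S\le n/\log^2 n$. Every randomised propagator with $S$ bits that enforces domain consistency on cAutomaton$(N,X,\mathcal{TIMER})$, including on $N$, makes $\Omega(n^2/(S\log n))$ reads in the worst case.*

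*Proof.* Let $M=\lfloor n/4\rfloor-1$. For $A\subseteq[1,2M]$, the *phase* of $A$ consists of a variable with domain {on}, then $2M$ variables, then a variable with domain {off}. The $a$-th of the $2M$ variables has domain {keep, off} if $a\in A$, and {keep} otherwise. The possible increases over this phase form the set $A\cup\{2M+1\}$.

Let $A\subseteq[1,M]$ and $Y\subseteq\mathbb Z_M$. Concatenate the phases of $A$ and of $\{y\in[1,2M]\mid y\bmod M\in Y\}$, pad with off, and let $\mathrm{dom}(N)=[M+1,2M]$. Identify these values with their residues. A value of $N$ is then supported iff it lies in $A+Y$, computed in $\mathbb Z_M$.

We first choose $A$. Put $s=\lfloor M/(160S)\rfloor$, $\eta^2=4\ln(5M)/s$, and $J=\lceil\eta^2M\rceil=O(S\log n)$. Draw $a_1,\dots,a_s$ independently and uniformly from $[1,M]$. Apply Hoeffding's inequality to the real and imaginary parts of the $M-1$ non-trivial characters of $\mathbb Z_M$. With probability at least $1-4Me^{-s\eta^2/4}>0$, the mean of each such character over the $a_i$ has modulus at most $\eta$. Fix such a list, and let $A$ be its set of elements.

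Let $R$ be any set of $J$ residues. Subtract a uniformly chosen $a_i$ from a uniform element of $R$. By Parseval's identity, the result has collision probability at most $1/M+\eta^2/J\le2/M$. Therefore $|R-A|\ge M/2$.

Now put each residue into $Y$ independently with probability $1/(20s)$. Fix a deterministic program that is correct with probability at least $2/3$. With probability $1-o(1)$, the set $Y$ is non-empty, so the instance is feasible. Each value of $N$ is supported with probability at most $1/20$, so at least $M/2$ values are unsupported with probability at least $9/10$.

Split the run into pieces of $\lfloor M/4\rfloor$ reads, the last possibly shorter. Consider a piece that starts in a given configuration, and condition on the results of its reads. Suppose that it removes from $\mathrm{dom}(N)$ all of a set $R$ of $J$ values. At least $M/4$ residues of $R-A$ are unread by this piece, and the removals are correct only if $Y$ avoids all of them. This has probability at most $e^{-M/(80s)}\le e^{-2S}$. The sum over all $2^S$ configurations is $o(1)$.

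Hence, on some instance, the program correctly removes at least $M/2$ values of $N$, with fewer than $J$ in each piece. It then makes at least $\lfloor M/4\rfloor\,(M/(2J)-1)=\Omega(n^2/(S\log n))$ reads. □

## 4 Conclusion

This paper studies how much working memory a call of a regular counting propagator needs, when the automaton is fixed, the domains are read-only, and the removals are write-only. Testing feasibility of an *atmost* constraint always takes linear time and logarithmic space. Whether filtering can be done equally cheaply may depend on a single symbol of the automaton.

### 4.1 Summary and Extensions

The results are collected below.

| Constraint | Automaton | Bits | Time |
|---|---|---|---|
| *atmost* | bounded influence | $O(\log n)$ | $O(n)$ |
| *atmost* | two states, no seesaw | $O(\log n)$ | $O(n)$ |
| *atmost* | with a seesaw | $\log^3 n\le S\le n$ | $\Theta(n\log n/\log S)$ |
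| *exact* | $\mathcal{TIMER}$ | $\log n\le S\le n/\log^2 n$ | $\Omega(n^2/(S\log n))$ |

The first three rows also hold for *atleast* constraints. Indeed, replacing each increment $c$ by $W-c$, and $N$ by $Wn-N$, exchanges the two constraints. It negates all drifts, and so preserves seesaws, bounded influence, and conditions (i) and (ii).

Theorem 3 also applies to a single run of the incomplete propagator for exact counting in [3, Section 3.3], however that run is implemented within our model. When $\mathrm{dom}(N)=[0,U]$, its pruning condition is precisely the negation of (2).

### 4.2 Related Work

At the *propagator level*, the closest work is [3], which lowers the space of the CostRegular encoding [5] from $\Theta(n\,|\Sigma|\,|Q|)$ to $\Theta(n(|\Sigma|+|Q|))$ words. Martin and Pearson [11] study when bounds consistency implies domain consistency for regular counting, which concerns the strength of filtering. We know of no earlier time–space lower bound for these constraints.

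At the *algorithmic level*, Theorem 1 is the checkpointing scheme of Grice, Hughey, and Speck [6], and the idea of Lemma 1 is due to Hopcroft and Ullman [9]. Barba et al. [2] give related upper bounds for stack-based algorithms on read-only input. Checkpointing schedules such as that of Griewank and Walther [7] are optimal among methods that store and recompute whole intermediate states. Such results do not imply Theorem 3: Theorems 2 and 4 show that this restriction can overestimate the cost of filtering.

Šrámek, Brejová, and Vinař [13] analyse the memory of an on-line Viterbi algorithm by viewing the difference between the scores of two states as a walk, a view that our ramps share. They ask which models make their algorithm use much memory. Theorem 4 answers the analogous question for two-state filtering, over all algorithms.

At the *lower-bound level*, the union bound over configurations is the method of Borodin and Cook [4]. Its usual form limits the output of any piece of a run with a given number of reads. That is not enough for *atmost* filtering, since a piece that is handed two boundary vectors can filter the interval between them by reading it once. We instead use time intervals defined by the removals themselves, and add up disjoint sets of reads over the levels of a tree. A summation of this kind, over a tree of operations, is used for data structures by Pătraşcu and Demaine [12].

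Theorem 5 is a more conventional use of [4]. It follows the arguments for Boolean matrix products of Abrahamson [1] and of Klauck, Špalek, and de Wolf [10], including the choice of a sparse operand that depends on $S$.

### 4.3 Future Work

Our dichotomy stops at two states. Does it hold for all cDFAs, with a suitably generalised seesaw, or are there intermediate trade-offs? Is it decidable whether a given cDFA admits linear time and logarithmic space? What is the optimal time with fewer than $\log^3 n$ bits? Finally, our lower bounds do not cover a propagator that can read back its own removals and thereby use the domains as memory. Can such a propagator always achieve linear time with polylogarithmic space?
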